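\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\Ri}{\mathcal{R}}

\title{On the Worst-Case Threshold of Random Reed-Solomon Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy Reed-Solomon codewords are used in cryptography to hide a polynomial, and the hiding is unconditional when too many codewords explain the received word. For an $[n,k]_q$ code, the average list of radius $n-k-t$ becomes large when $t$ falls below about $t^*=\log_q\binom nk$. Kindarji, Cohen and Chabanne asked for a guarantee that holds always, and not only on average: which words are sure to have a large list?

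We answer this for long enough codes of fixed rate, with random evaluation points and $q\ge n^4$. With high probability, all words obey one rule: the list has at most one element if the Welch-Berlekamp equation of degree $t$ has a nonzero solution, and exponentially many elements otherwise. The rule holds for $1\le t\le ct^*$, where $c>0$ depends only on the rate, and this order is optimal. As the rate tends to $1$, the constant $c$ tends to the optimal value $1$. In the same range, we determine exactly which words lie at each distance from the code, and how many error patterns Maximum-Likelihood decoding corrects.
\end{abstract}

\section{Introduction}

The authentication protocol of Bringer \textit{et al.} \cite{BCCK} lets an eavesdropper collect evaluations of a secret polynomial, mixed with unrelated values. The eavesdropper thus holds a noisy word of a short Reed-Solomon code over a very large field, and security rests on the difficulty of decoding it. Assumptions of this kind have become fragile: over prime fields, Reed-Solomon codes can now be list-decoded efficiently at any constant gap from capacity \cite{BCPZZ,Jeronimo}. Kindarji, Cohen and Chabanne \cite{KCC} had proposed to do without such assumptions. They asked for a class of words whose list is \emph{always} superpolynomial, and studied the average-case form of the question, which is the threshold of Maximum-Likelihood (ML) decoding under random errors (see also \cite{TZ,PSW}).

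For an $[n,k]_q$ code of fixed rate and $0\le t=o(n)$, the list of radius $n-k-t$ has mean size $\binom nk q^{-t}2^{o(n)}$. The average word therefore changes behaviour near the gap
$$t^*=\log_q\binom nk ,$$
which has order $n/\log q$. For random linear codes over a fixed alphabet, the average also governs the worst word, as Blinovskii \cite{Blinovskii} showed after the covering bound of Cohen \cite{Cohen}. This cannot be so for Reed-Solomon codes. If a word $y$ satisfies the Welch-Berlekamp equation
\begin{equation}
Q(a)\,y_a=P(a),\quad \deg Q\le t,\ \deg P<k+t,
\label{eq:wb}
\end{equation}
at all evaluation points $a$, with $Q\neq0$, then $P/Q$ is the only candidate for its list. Is this the only obstruction, and for how large a gap $t$?

Earlier answers mainly concern evaluation sets that fill much of the field. The case $t=1$ is the deep hole problem of Cheng and Murray \cite{CM}. It is solved for $k\ge\lfloor (q-1)/2\rfloor$ \cite{Kaipa}, and was recently solved for full-length codes \cite{Fang}. For larger $t$, character sums handle particular words \cite{CW}, such as polynomials of degree $k+O(\sqrt q)$ evaluated on the whole field \cite{LW,GL}. For arbitrary evaluation sets in exponentially large fields, deciding whether the list is empty is hard already for $t=1$ \cite{GV,GGG}. Random evaluation sets have been studied for the opposite purpose, namely to bound all lists from above \cite{BGM,GZ,AGL}.

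We show that, for random evaluation points and $q\ge n^4$, equation (\ref{eq:wb}) is the only obstruction up to a constant fraction of $t^*$. At rates close to $1$, it is the only one up to $(1-\varepsilon)t^*$. At every rate, the gap $(1-\varepsilon)t^*$ is also reached by all words whose syndrome has moderate rank. The precise statement is Theorem~\ref{thm:main}.

The difficulty is one of scale. The second moment method shows that a given syndrome fails with probability $2^{-\Omega(n)}$, whereas there are $q^{n-k}$ syndromes. Our approach is to build exponentially many partial error supports in general position, and then to complete them all with common blocks of fresh evaluation points. A block of $j$ points fails with probability $q^{-\Omega(j)}$, in which case it alone is thrown away. Guo and Zhang \cite{GZ} also spend spare evaluation points to pay for a union bound, in their case to keep a matrix of full rank.

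\section{The Rank of a Word}

Let $D\subset\F_q$ have $n$ elements, and let $C$ consist of the evaluations on $D$ of the polynomials of degree less than $k$. We write $N=n-k$, and $\Li_t(y)$ for the set of codewords at distance at most $N-t$ from $y$.

\subsection{Syndromes and Their Annihilators}

Let $H_j$ be the space of homogeneous polynomials of degree $j$ in $X,Z$, with $H_{-1}=0$. For $a\in\F_q$, put $f(a)=f(a,1)$ and $\ell_a=X-aZ$. For $T\subset\F_q$, put $\Pi_T=\prod_{a\in T}\ell_a$.

A \emph{syndrome of length $N$} is a linear form $\Lambda$ on $H_{N-1}$. For $A\in H_j$ with $j\le N$, the form $f\mapsto\Lambda(Af)$ is a syndrome of length $N-j$, denoted by $A\Lambda$. We say that $A$ \emph{annihilates} $\Lambda$ if $A\Lambda=0$. The \emph{rank} $\rho(\Lambda)$ is the least degree of a nonzero annihilator, and such an annihilator is called \emph{minimal}. The next facts are classical and go back to Sylvester; see \cite{CS,Elkies}.

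\begin{lemma}\label{lem:rank}
Let $\Lambda$ have length $N$, rank $\rho$ and minimal annihilator $Q$.
\begin{enumerate}
\item $2\rho\le N+1$.
\item If $A\Lambda=0$ and $\deg A+\rho\le N$, then $Q$ divides $A$.
\item For $A\ne0$, we have $\rho-\deg A\le\rho(A\Lambda)\le\rho$. If $2\rho\le N$ and $Q(a)\ne0$, then $\rho(\ell_a\Lambda)=\rho$.
\item At most $q^{2r+1}$ syndromes of length $N$ have rank at most $r$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) For $A\in H_r$, the equation $A\Lambda=0$ puts $N-r$ linear conditions on $r+1$ unknowns.

2) Suppose $A\ne0$, and let $G=\gcd(A,Q)$. The ideal of two coprime homogeneous polynomials of degrees $i,i'$ contains $H_j$ for all $j\ge i+i'-1$. Applied to $A/G$ and $Q/G$, this shows that every multiple of $G$ in $H_{N-1}$ is a combination of $A$ and $Q$. So $G\Lambda=0$, and $\deg G=\rho$.

3) If $B$ annihilates $A\Lambda$, then $BA$ annihilates $\Lambda$. Conversely, $Q$ annihilates $A\Lambda$, unless the length of $A\Lambda$ is already less than $\rho$. Finally, if $2\rho\le N$ and a nonzero $B\in H_{\rho-1}$ annihilates $\ell_a\Lambda$, then $B\ell_a$ is proportional to $Q$ by 2), so that $Q(a)=0$.

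4) We may assume $r\le N$. Each nonzero element of $H_r$ annihilates exactly $q^r$ syndromes.
\end{IEEEproof}

The syndrome of a word $y\in\F_q^D$ is
$$\Lambda_y(f)=\sum_{a\in D}\frac{y_af(a)}{\prod_{a'\in D\setminus\{a\}}(a-a')}.$$
This is the usual parity check, and it identifies the cosets of $C$ with the syndromes of length $N$. We put $\rho(y)=\rho(\Lambda_y)$. Then $\rho(y)\le t$ means exactly that (\ref{eq:wb}) has a solution with $Q\ne0$.

For $T\subset D$ with $|T|\le N$, the syndrome of $y$ punctured at $T$ is $\Pi_T\Lambda_y$. Hence
\begin{equation}
\Pi_T\Lambda_y=0\iff y\text{ equals a codeword outside }T.
\label{eq:dict}
\end{equation}

\begin{lemma}\label{lem:nothing}
If $\rho(y)\le t\le N$, then $\Li_t(y)$ has at most one element, and this element is at distance $\rho(y)$ from $y$.
\end{lemma}

\begin{IEEEproof}
Let $c\in\Li_t(y)$ differ from $y$ exactly on $T$, and let $Q$ be a minimal annihilator. By Lemma~\ref{lem:rank}, $Q$ is proportional to $\Pi_{T'}$ for some $T'\subset T$. By (\ref{eq:dict}), some codeword equals $y$ outside $T'$. It agrees with $c$ in at least $k$ places, so it is $c$, and $T'=T$. Thus $Q$ determines $T$, and therefore $c$.
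\end{IEEEproof}

\subsection{Multiplication by Random Roots}

From now on, all syndromes have length at most $q^{1/4}$. A \emph{random product} of degree $j$ is $\ell_{x_1}\cdots\ell_{x_j}$, with $x_1,\ldots,x_j$ independent and uniform in $\F_q$. We fix a nontrivial additive character $\psi$ of $\F_q$.

\begin{lemma}\label{lem:random}
Let $\Lambda$ have length $N$, let $r\ge1$ be an integer, and let $\Pi$ be a random product of degree $j$.
\begin{enumerate}
\item If $\rho(\Lambda)\ge r$ and $N-j\ge2r$, then for all $i>0$,
$$\Pr[\rho(\Pi\Lambda)\le r-i]\le q^{-i/2}.$$
\item If $\rho(\Lambda)\ge r\ge80$ and $j=N-1\ge2r$, then
$$|\E\,\psi(\Lambda(\Pi))|\le q^{-r/10}.$$
\item If $\rho(\Lambda)>j=4r$ and $\Lambda'$ has length $N-j$, then
$$\Pr[\rho(\Pi\Lambda+\Lambda')<r]\le q^{-r-1}.$$
This remains true when the roots are drawn from any fixed set of at least $q/2$ elements.
\end{enumerate}
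\end{lemma}

\begin{IEEEproof}
1) We may round $i$ up to an integer. Multiply by one factor at a time. By Lemma~\ref{lem:rank}, the rank drops by at most one at each step. When it is at most $r$, it drops with conditional probability at most $r/q$. As $i$ such drops are needed, the probability is at most $(jr/q)^i\le q^{-i/2}$.

2) Write $\Pi=\Pi_0\Pi_1\Pi_2$, with $\Pi_1$ and $\Pi_2$ of degree $r$. The syndrome $\Lambda_0=\Pi_0\Lambda$ has length $2r+1$. By 1), its rank $\rho_0$ exceeds $3r/4$ except with probability $q^{-r/8}$. Fix such a $\Pi_0$.

By parts 1) and 2) of Lemma~\ref{lem:rank}, the kernel of the bilinear form $\Lambda_0(ff')$ on $H_r$ consists of the multiples of a minimal annihilator. It thus has dimension $r+1-\rho_0$. Let $M$ be the matrix with entries $\psi(\Lambda_0(ff'))$. The $(f,f')$ entry of $MM^*$ is $q^{r+1}$ if $f-f'$ is in the kernel, and $0$ otherwise. So $M$ has operator norm $q^{r+1-\rho_0/2}$.

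The laws of $\Pi_1$ and $\Pi_2$ have squared Euclidean norm at most $r!\,q^{-r}\le q^{-3r/4}$. The conditional expectation therefore has modulus at most $q^{1-r/8}$. Finally, $q^{-r/8}+q^{1-r/8}\le q^{-r/10}$.

3) The map $A\mapsto A\Lambda$ is injective on $H_{4r}$, and $8r\le N$. So $\Pi\Lambda+\Lambda'$ takes each value with probability at most $(4r)!\,(2/q)^{4r}\le q^{-3r}$. At most $q^{2r-1}$ values have rank less than $r$.
\end{IEEEproof}

\section{Covering All Syndromes with Random Points}

We say that $E\subset\F_q$ \emph{covers} a syndrome $\Lambda$ of length $N$ \emph{at gap $t$} if $\Pi_T\Lambda=0$ for some $T\subset E$ with $|T|=N-t$.

To produce a uniform $m$-subset $E$ when $q\ge m^4$, we take an infinite sequence of independent uniform points, and keep its first $m$ terms on condition that they are distinct. This conditioning at most doubles a probability. For each syndrome, we shall describe a procedure that reads the sequence and looks for $T$.

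\subsection{Separated Families}

Fix $t\ge1$. A family $\Lambda_1,\ldots,\Lambda_F$ of syndromes of equal length is \emph{$r$-separated} if
$$\rho(g\Lambda_i+g'\Lambda_{i'})\ge r$$
for all $i\ne i'$ and all $g,g'\in H_{t-1}$ that are not both zero. The next lemma is the key step, because its failure probability is not limited by the size of the family.

\begin{lemma}\label{lem:finish}
Let $0<\gamma\le1$ and $u\ge t$, with $q^{\gamma u}\ge8$. Put $r_0=\lceil100u\rceil$ and $r=2^sr_0$, for an integer $s\ge0$. Consider an $r$-separated family of $F$ syndromes of length $t+40r$, where
$$q^{t+2\gamma u}\le F\le q^u.$$
Let $\lambda\ge r$. Except with probability $q^{-\lambda}$, the first $2\cdot10^4\lambda/\gamma$ random points contain $40r$ terms $x$ such that the product of the $\ell_x$ annihilates a member of the family.
\end{lemma}

\begin{IEEEproof}
The procedure has $s+1$ stages. Each stage is attempted again, on fresh points, until it succeeds.

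\textit{Halving stages.} Suppose that the current family is $r'$-separated and has length $t+40r'$, with $r'\ge2r_0$. An attempt multiplies all its members by one random product of degree $20r'$. It succeeds if the result is $r'/2$-separated. There are at most $F^2q^{2t}\le q^{4u}$ combinations to preserve. By part 1) of Lemma~\ref{lem:random}, the attempt fails with probability at most $q^{4u-r'/4}\le q^{-r'/5}$.

\textit{Last stage.} The family $(\Lambda_i)$ is now $r_0$-separated, of length $t+40r_0$. An attempt draws a random product $\Pi$ of degree $40r_0$, and succeeds if some $\Pi\Lambda_i$ is zero. Let $I_i$ be the indicator of $\Pi\Lambda_i=0$. For $i\ne i'$,
$$I_iI_{i'}=q^{-2t}\sum_{g,g'\in H_{t-1}}\psi\big((g\Lambda_i+g'\Lambda_{i'})(\Pi)\big),$$
and $I_i$ has a similar expression. By part 2) of Lemma~\ref{lem:random}, $\E I_i$ and $\E I_iI_{i'}$ are within $q^{-10u}$ of $q^{-t}$ and $q^{-2t}$ respectively. Hence
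$$\E\Big(\sum_iI_i-Fq^{-t}\Big)^2\le Fq^{-t}+3F^2q^{-10u}.$$
The attempt thus fails with probability at most $q^t/F+3q^{-8u}\le q^{-\gamma u}$.

\textit{Number of points.} In either case, an attempt on $j$ points fails with conditional probability at most $p_j=q^{-\gamma j/4040}$. Since $j\ge4000u$, we have $p_j\le1/4$. If $f$ is the number of failures in a stage, then, given the earlier stages,
$$\E\,p_j^{-f/2}\le\sum_{i\ge0}p_j^{i/2}\le2.$$
The total number $V$ of points in failed attempts therefore satisfies $\E\,q^{\gamma V/8080}\le2^{s+1}\le q$. So $V\le16160\lambda/\gamma$, except with probability $q^{1-2\lambda}\le q^{-\lambda}$. The successful attempts use $40r\le40\lambda$ points.
\end{IEEEproof}

\subsection{Syndromes of Small Rank}

A syndrome whose rank is close to $t$ does not give a family to which Lemma~\ref{lem:finish} applies. We treat it with multiplicative characters, as in \cite{CW,LW}. We use Weil's bound in the following form \cite{Wan}: if $Q\in\F_q[U]$ has degree $\rho$ and $\chi$ is a nontrivial character of $(\F_q[U]/(Q))^*$, extended by zero, then
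$$\Big|\sum_{a\in\F_q}\chi(U-a)\Big|\le(\rho-1)\sqrt q.$$

\begin{lemma}\label{lem:low}
Let $\Lambda$ have length $N$, rank $\rho$ and minimal annihilator $Q$. Suppose that $1\le t<\rho\le N/20$ and $2\le b\le\sqrt N$. Draw $N-t$ cells of $b$ points each, all independent and uniform among the non-roots of $Q$. Except with probability $6q^tb^{t-N}$, one can choose a point $x$ in each cell so that the product of the $\ell_x$ annihilates $\Lambda$.
\end{lemma}

\begin{IEEEproof}
Choose linear coordinates $U,U'$ with $U'$ coprime to $Q$, and set $U'=1$. Then $Q$ has degree exactly $\rho$ in $U$, and $\Lambda$ defines a linear form on $\Ri=\F_q[U]/(Q)$. There is a nonzero $z\in\Ri$ with $\Lambda(zf)=0$ whenever $\deg f\le\rho-2$.

This $z$ is a unit. Otherwise $Q/\gcd(z,Q)$ would have a multiple $f$ of degree exactly $\rho-1$, and $zf=0$ in $\Ri$. Then $\Lambda$ would vanish on $z\Ri$, and $z$ would give an annihilator in $H_{\rho-1}$.

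Let $W$ be the set of all $zf$, with $f$ coprime to $Q$ and $\deg f\le\rho-1-t$. An element of $H_{N-t}$ whose class is in $W$ annihilates $\Lambda$. Each irreducible factor of $Q$ divides at most a fraction $1/q$ of the polynomials of degree at most $\rho-1-t$. So $W$ has density $\omega\ge q^{-t}/2$ in $\Ri^*$.

As $W$ is invariant under $\F_q^*$, its indicator is $\sum_\chi c_\chi\chi$, where $\chi$ runs over the characters that are trivial on $\F_q^*$. Here $c_1=\omega$ and $\sum|c_\chi|^2=\omega$. Up to scalars, the families $(\ell_x)_x$ and $(U-a)_a$ differ by at most one member each. For $\chi\ne1$ and a random non-root $x$, Weil's bound gives
$$|\E\chi(\ell_x)|\le\frac{\rho\sqrt q}{q-\rho}\le\theta,\qquad\text{where }\theta=q^{-1/4}.$$

Let $S_\chi$ be the mean of $\chi(\ell_x)$ over one cell. For $\chi,\chi'\ne1$, the modulus of $\E S_\chi\overline{S_{\chi'}}$ is at most $1/b+\theta^2$ if $\chi=\chi'$, and at most $\theta$ otherwise. Let $Y$ be the proportion of choices whose product is in $W$. The cells are independent, so
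\begin{align*}
\E(Y-\omega)^2&\le\omega(1/b+\theta^2)^{N-t}+\omega q^\rho\theta^{N-t}\\
&\le3\omega b^{t-N}.
\end{align*}
We used $\theta^2\le N^{-2}$ and $q^\rho\theta^{N-t}\le q^{-N/8}\le b^{-N}$. Thus $\Pr[Y=0]\le3b^{t-N}/\omega$.
\end{IEEEproof}

\subsection{Covering with Many Spare Points}

\begin{prop}\label{prop:all}
Fix $0<\gamma\le1/10$ and an integer $b\ge2^{1/\gamma}$. Let $N$ be large enough, $m\ge2000\gamma^{-2}bN$ and $q\ge m^4$. With probability at least $1-2^{-N}$, a uniform $m$-subset of $\F_q$ has the following property. For every $t\ge1$ with $q^t\le b^{(1-5\gamma)N}$, it covers at gap $t$ every syndrome of length $N$ and rank greater than $t$.
\end{prop}

\begin{IEEEproof}
Define $u$ by $q^u=b^N$, and put $r_0=\lceil100u\rceil$. Then $1\le t\le(1-5\gamma)u$ and $u=o(N)$. In particular $t\le\gamma N$. Fix $t$ and a syndrome $\Lambda$ of rank $\rho>t$.

\textit{Case $\rho<25r_0/\gamma$.} Here $\rho=o(N)$. We skip the roots of the minimal annihilator, which costs at most $\rho$ of the $m$ distinct points. We then make $\lceil1700\gamma^{-2}\rceil$ independent attempts with Lemma~\ref{lem:low}. Each uses at most $bN$ points, and fails with probability at most $6b^{-4\gamma N}\le q^{-3\gamma u}$. They all fail with probability at most $q^{-5100u/\gamma}$. There are at most $q^{2\rho+1}\le q^{5051u/\gamma}$ syndromes of rank $\rho$, so one of them fails with probability at most $q^{-u}$.

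\textit{Case $\rho\ge25r_0/\gamma$.} Choose $r=2^sr_0$ with $\gamma\rho/50<r\le\gamma\rho/25$, so that $44r\le\gamma N$. Draw $a=N-t-40r$ cells of $b$ points. Fix beforehand, by the greedy method, a code in $\{1,\ldots,b\}^a$ of minimum distance at least $4r$ and of size
$$F\ge b^{a-4r}2^{-a}\ge b^{(1-3\gamma)N}\ge q^{t+2\gamma u}.$$
Clearly $F\le q^u$. Each word of this code selects one point in each cell, and so defines a product $A\in H_a$. We claim that the syndromes $A\Lambda$ are very likely to be $r$-separated.

Take the products $A,A'$ of two distinct words, and $g,g'\in H_{t-1}$ with, say, $g\ne0$. Write $A=A_0\Pi$, where $\Pi$ comes from $4r$ cells in which the two words differ. Then $\Pi$ is independent of $(A_0,A')$. We have $\rho(g\Lambda)\ge\rho-t\ge8r$, and $gA_0\Lambda$ has length $44r+1$. By part 1) of Lemma~\ref{lem:random}, $\rho(gA_0\Lambda)>4r$ except with probability $q^{-2r}$. By part 3),
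$$\Pr[\rho(gA\Lambda+g'A'\Lambda)<r]\le q^{-2r}+q^{-r-1}\le q^{-r}.$$
So separation fails with probability at most $q^{4u-r}\le q^{-\gamma\rho/100}$.

We make up to $\lceil400/\gamma\rceil$ such attempts, and then apply Lemma~\ref{lem:finish} to fresh points, with $\lambda=4\rho$. As $b\ge1024$, this uses at most $500bN/\gamma\le m$ points. It fails with probability at most $2q^{-4\rho}$. Summed over the syndromes of rank $\rho$, this is again at most $q^{-u}$.

It remains to sum over $t$ and $\rho$ and to condition on distinctness, which gives $2N^2b^{-N}\le2^{-N}$.
\end{IEEEproof}

\subsection{Covering with Few Spare Points}

When the rank is a small fraction of the length, the separated family can itself be built block by block. Almost no point is then wasted. We write $h$ for the binary entropy.

\begin{prop}\label{prop:mod}
For $\alpha,\varepsilon\in(0,1)$, there is $\delta>0$ such that the following holds. Let $m$ be large enough, $N=\alpha m+O(1)$ and $q\ge m^4$. With probability at least $1-2^{-m}$, a uniform $m$-subset of $\F_q$ covers every syndrome of length $N$ and of rank
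$$1000\,m/\log_2q\le\rho\le\delta m$$
at every gap $t\ge1$ such that $q^t\le\binom mN^{1-\varepsilon}$.
\end{prop}

\begin{IEEEproof}
Define $u$ by $q^u=2^m$, so that $t\le u=o(m)$. Put $\gamma=\varepsilon h(\alpha)/5$ and $r_0=\lceil100u\rceil$. Fix $t$ and $\Lambda$, with minimal annihilator $Q$, and choose $r=2^sr_0$ with $\rho/16<r\le\rho/8$.

While building the family, we skip the roots of $Q$. All the syndromes that occur have length greater than $40r>2\rho$, and are annihilated by $Q$. By Lemma~\ref{lem:rank}, their minimal annihilators divide $Q$. Multiplication by our factors $\ell_x$ therefore preserves their ranks.

For a small $\eta>0$, put $J=\lceil256/\eta\rceil$ and
$$v=\Big\lfloor\frac{(1-\eta)m}J\Big\rfloor,\qquad j=\Big\lfloor\frac{N-t-40r}J\Big\rfloor.$$
The greedy method gives a collection $\mathcal B$ of $j$-subsets of $\{1,\ldots,v\}$, with $|B\setminus B'|\ge4r$ for $B\ne B'$, and with $|\mathcal B|\ge\binom vj2^{-2vh(4r/v)}$. If $\eta$, and then $\delta$, are small enough, the continuity of $h$ gives
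$$q^u\ge|\mathcal B|^J\ge\binom mN^{1-\varepsilon/2}\ge q^{t+2\gamma u}.$$

We start from the single syndrome obtained by multiplying $\Lambda$ by $N-t-40r-Jj<J$ factors $\ell_x$. An attempt reads $v$ fresh points, and replaces each member $A\Lambda$ of the family by all the $A\Pi_B\Lambda$, where $\Pi_B$ is the product over the points indexed by $B\in\mathcal B$. It succeeds if the new family is $r$-separated, and is undone otherwise.

Two members with the same $B$ remain separated, because ranks are preserved. Consider two members with $B\ne B'$, and suppose that the multiplier $g$ of the first is nonzero. Condition on all the points except $4r$ of those indexed by $B\setminus B'$. Since $\rho(g\Lambda)\ge\rho-t>4r$ and ranks are preserved, part 3) of Lemma~\ref{lem:random} applies. So an attempt fails with conditional probability at most $q^{4u-r}\le q^{-\rho/32}$.

Except with probability $2^{J+128}q^{-4\rho}$, we obtain $J$ successes within $J+128$ attempts. These use at most $(1-\eta/2)m$ points. We then apply Lemma~\ref{lem:finish} with $\lambda=4\rho$. This, the initial factors and the skipped roots cost at most $8\cdot10^4\rho/\gamma+J+\rho$ points, which is less than $\eta m/2$ for small $\delta$.

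Summed over the syndromes of rank $\rho$, the failure probability is at most $q^{-\rho}\le2^{-1000m}$. We conclude by summing over $t$ and $\rho$, as before.
\end{IEEEproof}

\section{The Threshold of Short Reed-Solomon Codes over Large Fields}

\subsection{An All-or-Nothing Law for Every Word}

We can now prove the converse of Lemma~\ref{lem:nothing}. Recall that $N=n-k$ and $t^*=\log_q\binom nk$.

\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $R_0<1$, and for every $R\in(0,1)$ there are then $\delta,\kappa>0$, such that the following holds for $n$ large enough. Let $k=\lfloor Rn\rfloor$, let $q\ge n^4$ be any prime power, and let $D$ be a uniform $n$-subset of $\F_q$. With probability at least $1-2^{-\kappa n}$,
$$\begin{array}{ll}
|\Li_t(y)|\le1&\text{if }\rho(y)\le t,\\[2pt]
|\Li_t(y)|\ge2^{\kappa n}&\text{if }\rho(y)>t,
\end{array}$$
simultaneously for all words $y\in\F_q^D$ and all integers $t\ge1$ in each of the following cases:
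\begin{itemize}
\item[(a)] $t\le10^{-8}\min(k,N)/\log_2q$;
\item[(b)] $t\le(1-\varepsilon)t^*$ and $R\ge R_0$;
\item[(c)] $t\le(1-\varepsilon)t^*$ and $1000\,n/\log_2q\le\rho(y)\le\delta n$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The first inequality is Lemma~\ref{lem:nothing}. For the second, we choose in each case a constant $\sigma>0$, a size $m$ and a length $N'\le N$.

In case (a), take $\sigma=R/4$ and $m=\lfloor k/2\rfloor$. We use Proposition~\ref{prop:all} with $\gamma=1/10$, $b=1024$ and the length $N'=\min(N,\lfloor m/(2\cdot10^5b)\rfloor)$. It allows all $t\le5N'/\log_2q$, which is enough.

In case (b), keep $\sigma$ and $m$, and take $N'=N$. We use Proposition~\ref{prop:all} with $\gamma=\varepsilon/10$ and $b=\lfloor\gamma^2R/(5000(1-R))\rfloor$. When $R$ is close enough to $1$, we have $b\ge2^{1/\gamma}$ and
$$b^{(1-5\gamma)N}\ge\Big(\frac3{1-R}\Big)^{(1-\varepsilon)N}\ge\binom nk^{1-\varepsilon}.$$

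In case (c), take $N'=N$ and $m=n-\lfloor\sigma n\rfloor$, with $\sigma<R$ so small that $\binom mN^{1-\varepsilon/2}\ge\binom nk^{1-\varepsilon}$. We use Proposition~\ref{prop:mod} with $\varepsilon/2$.

Call an $m$-set \emph{good} if it satisfies the conclusion of the relevant proposition. By Markov's inequality, with probability $1-2^{-\Omega(n)}$, all but a fraction $o(1)$ of the $m$-subsets of $D$ are good. Fix such a $D$, then $y$ and $t$ with $\rho(y)>t$. Choose disjoint sets $E,S\subset D$ uniformly at random, with $|E|=m$ and $|S|=\lfloor\sigma n\rfloor$.

We claim that, if $E$ is good, some element of $\Li_t(y)$ agrees with $y$ on $S$. When $N'<N$, which happens only in case (a), we first shorten the syndrome to length $N'$ while keeping its rank above $t$. To do so, we multiply it by factors $\ell_a$ one at a time, with distinct $a\in D\setminus(E\cup S)$. If the current rank exceeds $t+1$, any point will do. If it equals $t+1$, any non-root of the minimal annihilator will do, by Lemma~\ref{lem:rank}. Such a point exists, because more than $N'\ge2(t+1)$ points are still available. Now $E$ covers the resulting syndrome at gap $t$. So $\Pi_T\Lambda_y=0$ for some $T\subset D\setminus S$ of size $N-t$, and the claim follows from (\ref{eq:dict}).

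On the other hand, a codeword at distance $w$ from $y$ agrees with $y$ on $S$ with probability at most $\beta^w$, where $\beta=1-|S|/n$. Here $w\ge1$, as $\rho(y)>0$, and at most one codeword has $w\le N/2$. Therefore
$$1-o(1)\le\beta+|\Li_t(y)|\,\beta^{N/2}.$$
Since $\beta$ tends to $1-\sigma$, the list is exponentially large.
\end{IEEEproof}

\begin{rem}
For no evaluation set can the rule extend to $t=\lceil(1+\varepsilon)t^*\rceil$. Indeed, $t=o(n)$, so the proportion of words with a nonempty list is at most $\binom n{k+t}q^{-t}\le\binom nk^{-\varepsilon+o(1)}$. Yet almost all words have rank greater than $t$. Thus the range in (a) has the optimal order at each fixed rate, and the constant in (b) is optimal.
\end{rem}

\subsection{Application to Maximum-Likelihood Decoding}

Let $D$ satisfy the conclusion of Theorem~\ref{thm:main}. Let $\tau$ be the largest value of $t$ allowed by (a), or by (b) if $R\ge R_0$. We use the known fact that exactly $q^{2r}$ syndromes of length $N\ge2r$ have rank at most $r$ \cite{Elkies}.

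\begin{cor}\label{cor:dist}
For $1\le r\le\tau$, the words at distance $N+1-r$ from $C$ are exactly the words of rank $r$ that are not at distance $r$ from $C$. They form
\begin{equation}
q^{2r}-q^{2r-2}-\binom nr(q-1)^r
\label{eq:count}
\end{equation}
cosets.
\end{cor}

\begin{IEEEproof}
Let $y$ have rank $r$ and distance other than $r$. Then $\Li_r(y)$ is empty, by Lemma~\ref{lem:nothing}. The list $\Li_{r-1}(y)$ is not empty, by Theorem~\ref{thm:main}, or by interpolation if $r=1$. So the distance is $N+1-r$.

Conversely, let $y$ be at distance $N+1-r$. Then $1\le\rho(y)\le r$ by Theorem~\ref{thm:main}, and the distance is not $\rho(y)$. By the first part it is $N+1-\rho(y)$, so $\rho(y)=r$.

As $2r\le N$, there are $\binom nr(q-1)^r$ cosets at distance $r$. They all have rank $r$, by (\ref{eq:dict}) and Lemma~\ref{lem:nothing}. Hence the count.
\end{IEEEproof}

This is the alternative between $r$ and $N+1-r$ that is known for complex binary forms \cite{CS}, where the roots may be chosen freely. Here they must come from $n$ prescribed points of a finite field. The case $r=1$ classifies the deep holes of almost every Reed-Solomon code of fixed rate with $n^4\le q\le2^{cn}$, for some $c>0$ depending on the rate.

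An ML decoder based on coset leaders corrects one error pattern in each coset. So (\ref{eq:count}) is the exact number of patterns of weight $N+1-r$ that it corrects. At these weights, its probability of success is $q^{-N+o(n)}$, whereas counting syndromes only gives a bound of the form $2^{-\Theta(n)}$.

Finally, for $t\le\tau$, one can decide in polynomial time whether any given word has a codeword within distance $N-t$. The answer is yes if $\rho(y)>t$, and is otherwise given by the Welch-Berlekamp decoder.

\section{Conclusion}

We set out to find the words whose list is always large. For almost all short Reed-Solomon codes of fixed rate over large fields, and for gaps up to a constant fraction of $t^*$, they are exactly the words on which the Welch-Berlekamp equation has no solution. The exceptions form $q^{2t}$ cosets and are recognized by linear algebra. The guarantee needs no assumption on the noise, which may even be chosen with full knowledge of the code. At rates close to $1$, it starts essentially where the guarantee for random noise does.

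Three points are not settled here. At an arbitrary fixed rate, we reach $(1-\varepsilon)t^*$ only for the ranks in (c), and not for all words. We give no explicit evaluation set. Lastly, the result is asymptotic: the $(2048,256)$ code over $\F_{2^{64}}$ considered in \cite{KCC} has $q\ge n^4$ and $t^*\approx17.3$, but our constants are too weak to say anything at this length.

\end{document}
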